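# Solving Concave Quadratic Programs Exactly with a Tolerance-Free Number of Doubly Nonnegative Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cutting planes for the maximization of a convex quadratic function of rank $r$ over a polytope. Qu, Zeng and Lou proved that the doubly nonnegative (DNN) relaxation certifies cuts at least as deep as Konno's cut. We make this comparison quantitative. We first complete their chain of bounds with a reverse inequality whose factor $r$ is optimal. We then construct a DNN-certified cut from $4r$ linear programs. The resulting pure cutting plane method finds an exact global maximizer after at most $800r^3(12\sqrt r)^rN+1$ iterations, where $N$ is a geometric parameter no larger than the number of vertices. No tolerance, condition number or nondegeneracy assumption is involved. For certifying an upper bound in fixed dimension, the number of cuts is optimal on every instance, up to a constant factor, among all methods that cover the polytope by pieces with DNN certificates. Konno's cuts, and the algorithm of Qu, Zeng and Lou, lose an unbounded factor already in the plane.

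## 1 Introduction

### 1.1 Background

This paper concerns the concave quadratic program (QP)

$$\Phi^*(\mathcal F):=\max\{\Phi(y):y\in\mathcal F\},\qquad \Phi(y)=y^\top Qy+2d^\top y+\nu. \tag{1}$$

The matrix $Q\succeq0$ has rank $r\ge1$, and $\mathcal F=\{y\in\mathbb R^k:F^\top y\le w,\ y\ge0\}$ is a nonempty polytope. Given $\nu_R\in\mathbb R$, the *reference value problem* asks whether $\Phi^*(\mathcal F)<\nu_R$.

A linear inequality is a *valid cut at level $\gamma$* if it keeps every point of the current polytope at which $\Phi>\gamma$. Validity is certified by an upper bound for $\Phi$ on the discarded region, so a tighter bound permits a deeper cut. The main theorem of Qu, Zeng and Lou [12, Theorem 2] compares three such bounds. It reads

$$\bar\phi^K_{\tau,\theta}\ \ge\ \bar\phi^L_{\tau,\theta}\ \ge\ \bar\phi^D_{\tau,\theta}\ \ge\ \phi^*_{\tau,\theta}. \tag{2}$$

These are Konno's bound, a linear programming (LP) bound, the DNN bound and the true maximum. Their definitions are recalled in Section 3.1.

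The chain (2) does not say how deep a DNN cut can be made, how much it gains over Konno's cut, or how many cuts are needed. Even finite termination is left open in [12, Section 4.4]. We address these questions for a suitably chosen DNN cut.

### 1.2 Related work

Concavity cuts go back to Tuy [14], and Konno [6, 7] deepened them for bilinear and quadratic objectives. The difficulty of proving convergence with these cuts alone is discussed in [5, Chapter V].

Several modifications are known to be finite. Majthay and Whinston [8] eliminate faces of $\mathcal F$ by facial cuts, which only have to preserve vertices of $\mathcal F$. Porembski [9] deepens Tuy's cut by cone adaptation and obtains finiteness for a positive tolerance; the exact case is treated in [10]. Zamani [15] combines cuts with branching. Finiteness as such is therefore not new. Our contribution is an explicit count of DNN-certified cuts together with a matching lower bound on each instance.

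The closest successor of [12] is the work of Qu, Sun and Xu [11]. They generate DNN cuts for indefinite QPs from one semidefinite program, using the linearized objective as the multiplier of the cut. They prove that a cut exists at a second-order KKT point, provided that the point is nondegenerate or that its value differs from the reference value. Their main results concern the existence of a cut and the finiteness of the local search, rather than the number of cuts. Our certificate (10) also uses the linearized objective as a multiplier.

Bounding a convex quadratic form through a factorization and the maximum norm is an idea of Hladík, Hartman and Zamani [4]. Our count was suggested by the theorem of Benjamini and Eldan [1] that the convex hull of $N$ points in hyperbolic space has volume $O(N)$, although we do not use that theorem.

### 1.3 Review on the doubly nonnegative relaxation

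For a polynomial $q$ of degree at most two, let $[q](Y,y)$ be obtained by replacing each monomial $y_iy_j$ with the entry $Y_{ij}$ of a symmetric matrix $Y$. Let $C=\{y:a_1(y)\ge0,\dots,a_n(y)\ge0\}$ be a polytope, with each $a_i$ affine, and put $a_0\equiv1$. The DNN bound, in the form established in [12, Lemma 1], is

$$\bar\Phi(C):=\sup\big\{[\Phi](Y,y):\ [a_ia_j](Y,y)\ge0\ \ (0\le i\le j\le n),\ \ Y\succeq yy^\top\big\}. \tag{3}$$

Dropping the constraint $Y\succeq yy^\top$ gives the LP bound $\bar\Phi^R(C)$ of the reformulation-linearization technique (RLT) [13]. Both bounds are invariant under affine changes of coordinates, and

$$\bar\Phi^R(C)\ge\bar\Phi(C)\ge\Phi^*(C).$$

### 1.4 Approach and contribution

The function $\Phi$ is invariant under translation by the subspace $\mathcal L:=\{y:Qy=0,\ d^\top y=0\}$. For $\gamma\in\mathbb R\cup\{-\infty\}$, call a finite set $G$ a *$\gamma$-enclosure* if

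$$G\subseteq\mathcal F\cup\{y:\Phi(y)\le\gamma\}\qquad\text{and}\qquad\mathcal F\subseteq\operatorname{conv}G+\mathcal L.$$

Let $N(\gamma)$ be the least size of a $\gamma$-enclosure. It never exceeds the number of vertices of $\mathcal F$, or even of the projection of $\mathcal F$ along $\mathcal L$. If $Q\succ0$ and $\gamma\ge\Phi^*(\mathcal F)$, it is the least number of vertices of a polytope nested between $\mathcal F$ and the ellipsoid $\{\Phi\le\gamma\}$.

We strengthen (2) in four steps.

1. The DNN bound satisfies a reverse inequality with optimal factor $r$. No finite factor works for $\bar\phi^K$ or $\bar\phi^L$ (Theorem 1).
2. At any KKT vertex, at most $4r$ LPs yield either a better feasible point or an explicit DNN-certified cut. Started at level $\gamma_0$, the resulting method stops after $O_r(N(\gamma_0))$ cuts with the exact answer. This is our main result (Theorem 2). It remains true if the cuts of [12] are added as well.
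3. Every cover of $\mathcal F$ by polytopes with DNN bound at most $\gamma$ has $\Omega_k(N(\gamma))$ members (Theorem 3). Hence branching cannot save more than a factor depending on the dimension.
4. There are planar instances with $N(\nu_R)\le6$ on which the algorithm of [12] needs arbitrarily many iterations, whichever KKT vertices it selects (Theorem 4).

The idea behind the count is that every cut can be attached to a point of the enclosure and to a length scale. Each point admits only boundedly many relevant ranges of scales, and cuts attached to the same point and range are well separated.

Section 2 collects estimates of the DNN bound. Section 3 compares the bounds and constructs the cut. Section 4 gives the algorithm and its analysis, and Section 5 gives the lower bounds.

### 1.5 Notations

Fix $U\in\mathbb R^{r\times k}$ with $Q=U^\top U$. We write $\langle y,z\rangle_Q=y^\top Qz$ and $|y|_Q=\|Uy\|$, so that

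$$\Phi(y)=\Phi(p)+\nabla\Phi(p)^\top(y-p)+|y-p|_Q^2. \tag{4}$$

A point $x$ of a polytope $P$ is a *KKT point* if $\nabla\Phi(x)^\top(y-x)\le0$ for all $y\in P$. The closed Euclidean unit ball is $B$, and $\mathbf 1$ is the all-ones vector. Throughout,

$$\kappa:=\frac1{2r},\qquad \xi:=\frac1{27r^2},\qquad \Gamma_r:=800r^3(12\sqrt r)^r.$$

All computations are in exact real arithmetic.

## 2 Doubly Nonnegative Relaxation

The three lemmas of this section rest on standard arguments.

### 2.1 Upper and lower estimates of the DNN bound

**Lemma 1.** *Let $C$ be a nonempty polytope. Suppose that $\lambda-\Phi$ is a sum of products $ab$, where $a$ and $b$ are affine and nonnegative on $C$. Then $\bar\Phi^R(C)\le\lambda$.*

*Proof.* By Farkas' lemma, each factor is a nonnegative combination of $a_0,\dots,a_n$. Hence $\lambda-[\Phi]$ is a nonnegative combination of the functions $[a_ia_j]$. ∎

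**Lemma 2.** *If $C\supseteq\{p+Au:\|u\|\le1\}$, then $\bar\Phi(C)\ge\Phi(p)+\operatorname{trace}(A^\top QA)$.*

*Proof.* The inclusion gives $\|A^\top\nabla a_i\|\le a_i(p)$. At $(Y,y)=(pp^\top+AA^\top,p)$ we therefore have

$$[a_ia_j]=a_i(p)a_j(p)+(A^\top\nabla a_i)^\top(A^\top\nabla a_j)\ge0.$$

So this pair is feasible in (3), and its objective value is as stated. ∎

### 2.2 Enclosures from DNN certificates

Put $B_k:=\binom{(k+1)(k+3)}{k}$.

**Lemma 3.** *If $\bar\Phi(C)\le\gamma$, then $C\cap\mathcal F$ lies in a polytope with at most $B_k$ vertices on which $\Phi\le\gamma$.*

*Proof.* The pairs $(Y,y)$ form a space of dimension $k(k+3)/2$. In this space, the convex set $\Omega=\{Y\succeq yy^\top,\ [\Phi]>\gamma\}$ and the half-spaces $\{[a_ia_j]\ge0\}$ have no common point. By Helly's theorem, the same is true of $\Omega$ and at most $(k+1)(k+2)/2$ of the half-spaces.

These half-spaces involve at most $(k+1)(k+2)$ constraints of $C$. Any $y$ satisfying those constraints has $\Phi(y)\le\gamma$, since otherwise $(yy^\top,y)$ would be a common point. Add the $k+1$ constraints of a simplex containing $\mathcal F$. The resulting polytope has at most $(k+1)(k+3)$ constraints, and thus at most $B_k$ vertices. ∎

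## 3 Generation of Valid Cuts

### 3.1 Konno's bound and the LP bound revisited

In Sections 3.1 and 3.2 we use the normalization of [12]. The origin is a KKT vertex, and $w\ge0$, $d\le0$, $\nu<\nu_R$. For $0\le\delta<\nu_R-\nu$, Tuy's cut is $\tau^\top y\ge1$, where

$$\tau_i=\inf\{\sigma>0:\Phi(e_i/\sigma)\le\nu_R-\delta\}.$$

For $\theta\ge0$ put

$$\Delta(\theta)=\{y\ge0:\theta^\top y\le1\},\quad \mathcal F_\tau=\{y\in\mathcal F:\tau^\top y\ge1\},\quad C_{\tau,\theta}=\mathcal F_\tau\cap\Delta(\theta).$$

The values of $\Phi^*$, $\bar\Phi$ and $\bar\Phi^R$ on $C_{\tau,\theta}$ are denoted by $\phi^*_{\tau,\theta}$, $\bar\phi^D_{\tau,\theta}$ and $\bar\phi^R_{\tau,\theta}$.

Let $\Psi(y,\tilde y)=y^\top Q\tilde y+d^\top y+d^\top\tilde y+\nu$, $\hat F=(F,\ \theta,\ -\tau)$ and $\hat w=(w^\top,1,-1)^\top$. The other two bounds in (2) are

$$\bar\phi^K_{\tau,\theta}=\sup\{\Psi(y,\tilde y):y\in\Delta(\theta),\ \tilde y\in\mathcal F_\tau\},$$

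$$\bar\phi^L_{\tau,\theta}=\inf\{\nu+q^\top\hat w:\ Q\le\Lambda\hat F^\top+\hat F\Lambda^\top,\ \ 2d+2\Lambda\hat w\le\hat Fq,\ \ \Lambda\ge0,\ q\ge0\},$$

where the inequalities are entrywise.

**Lemma 4.** *For every real $\lambda\ge\bar\phi^L_{\tau,\theta}$ there are affine functions $h_0,\dots,h_k$, nonnegative on $C_{\tau,\theta}$, such that*

$$\lambda-\Phi(y)=h_0(y)+\sum_{i=1}^ky_ih_i(y). \tag{5}$$

*Proof.* Take a feasible pair $(\Lambda,q)$ of value at most $\lambda$. Let the matrix $E\ge0$ and the vector $f\ge0$ be the slacks of its two constraints. Expanding gives

$$\nu+q^\top\hat w-\Phi(y)=q^\top(\hat w-\hat F^\top y)+y^\top\big(Ey+f+2\Lambda(\hat w-\hat F^\top y)\big).$$

Add the nonnegative constant $\lambda-\nu-q^\top\hat w$ to both sides. ∎

### 3.2 A two-sided comparison

**Theorem 1.** *Let $\theta>0$ with $C_{\tau,\theta}\ne\emptyset$, and put $t_\theta=\max_i(-2d_i/\theta_i)$. Then*

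$$\min\{\bar\phi^K_{\tau,\theta},\bar\phi^L_{\tau,\theta}\}\ \ge\ \bar\phi^R_{\tau,\theta}\ \ge\ \bar\phi^D_{\tau,\theta}\ \ge\ \phi^*_{\tau,\theta}$$

*and*

$$\bar\phi^D_{\tau,\theta}-\nu\ \le\ \bar\phi^R_{\tau,\theta}-\nu\ \le\ r\,(\phi^*_{\tau,\theta}-\nu+t_\theta). \tag{6}$$

*For each $r\ge1$, the factor $r$ cannot be reduced, even for $\bar\phi^D$. No finite factor makes the estimate valid for $\bar\phi^K$ or $\bar\phi^L$, even when $k=r+1$.*

*Proof.* Lemmas 1 and 4 give $\bar\phi^L_{\tau,\theta}\ge\bar\phi^R_{\tau,\theta}$. For $\lambda=\bar\phi^K_{\tau,\theta}$, apply Lemma 1 to the identity

$$\lambda-\Phi(y)=(1-\theta^\top y)\big(\lambda-\Psi(0,y)\big)+\sum_i\theta_iy_i\big(\lambda-\Psi(e_i/\theta_i,y)\big).$$

This proves the first chain.

On $C_{\tau,\theta}$ we have $\|Uy\|^2=\Phi(y)-\nu-2d^\top y\le b^2$, where $b=(\phi^*_{\tau,\theta}-\nu+t_\theta)^{1/2}$. Thus (6) follows from Lemma 1 and

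$$\nu+rb^2-\Phi(y)=-2d^\top y+\sum_{j=1}^r\big(b-(Uy)_j\big)\big(b+(Uy)_j\big).$$

For the last two assertions, let $k=r+1$ and let the rows of $U$ be an orthonormal basis of $\mathbf 1^\perp$. Take $\Phi(y)=\|Uy\|^2$ and $\nu_R=2$. Choose $M\ge1$, $\zeta\in[1/2,1)$ and a polytope $Z\subset\mathbb R^r$ with $\zeta B\subseteq Z\subseteq B$. Set

$$\mathcal F=\{y\ge0:\mathbf 1^\top y\le kM,\ Uy\in Z\},\qquad\theta=\mathbf 1/(kM).$$

Then $\nu=t_\theta=0$ and $\phi^*_{\tau,\theta}\le1$. Since $\|Ue_i\|^2=r/k\in[1/2,1]$, we have $\tau_i\ge1/2$. Consequently $C_{\tau,\theta}$ contains $M\mathbf 1+U^\top u$ for all $u\in Z$.

Lemma 2 gives $\bar\phi^D_{\tau,\theta}\ge r\zeta^2$. Letting $\zeta\to1$ shows that the factor $r$ is optimal.

Taking $y=kMe_1$ in Konno's bound gives $\bar\phi^K_{\tau,\theta}\ge kM\zeta\|Ue_1\|\ge M/2$.

Finally, substitute $y=M\mathbf 1+U^\top u$ in (5) and regard the $h_i$ as functions of $u$:

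$$\lambda-\|u\|^2=h_0(u)+\sum_{i=1}^k\big(M+(Ue_i)^\top u\big)h_i(u).$$

Evaluation at $u=0$ gives $\sum_{i\ge1}h_i(0)\le\lambda/M$. Nonnegativity on $B/2$ gives $\|\nabla h_i\|\le2h_i(0)$. Comparing the quadratic terms, we obtain $1\le\sum_{i\ge1}\|\nabla h_i\|\le2\lambda/M$. Hence $\bar\phi^L_{\tau,\theta}\ge M/2$, and $M$ is arbitrary. ∎

### 3.3 The gradient cut

We now drop the normalization. Let $x$ be a KKT point of a polytope $P$, and let $\gamma\ge\Phi(x)$. Define

$$s=\sqrt{\gamma-\Phi(x)},\qquad g(y)=-\nabla\Phi(x)^\top(y-x),\qquad u(y)=U(y-x).$$

Then $g\ge0$ on $P$, and (4) becomes

$$\gamma-\Phi(y)=s^2+g(y)-|y-x|_Q^2. \tag{7}$$

We shall discard a cap $P[t]:=\{y\in P:g(y)\le t\}$.

First compute, by $2r$ LPs,

$$\omega=\max\{\sqrt r\,\|u(y)\|_\infty:y\in P[\kappa s^2]\}, \tag{8}$$

together with a maximizer $z$. We *accept* $x$ if $\omega<s$ or $\omega=0$, and *reject* it otherwise. If $x$ is accepted, put

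$$\beta=\min\{b\ge0:\sqrt r\,\|u(y)\|_\infty\le s+b\,g(y)\ \ \forall y\in P\},\qquad t=\max\Big\{\kappa s^2,\ \frac{1-2\beta s}{\beta^2}\Big\}, \tag{9}$$

with $t=\infty$ when $\beta=0$. By Farkas' lemma, the least $b\ge0$ with $s+bg\pm\sqrt r\,u_j\ge0$ on $P$ is the value of an LP, for each $j$ and each sign. So $\beta$ costs another $2r$ LPs.

The *gradient cut* is the inequality $g(y)\ge t$. In the coordinates of Section 3.1, it is $\theta^\top y\ge1$ with $\theta=-2d/t$.

**Proposition 1.**

*(a) If $x$ is rejected, then $\Phi(z)>\Phi(x)$ and $\gamma-\Phi(z)\le(1-\kappa)s^2$.*

*(b) If $x$ is accepted, then $\beta$ is finite, $t>0$, and $\bar\Phi(P[t])\le\bar\Phi^R(P[t])\le\gamma$. If also $s>0$, every point removed by the cut has $\Phi<\gamma$.*

*(c) If $x$ is accepted and $\beta>0$, then, with $R=\sqrt{s^2+t}$, some $y\in P$ satisfies*

$$3\sqrt r\,|y-x|_Q>s+\frac{s^2+g(y)}R. \tag{W}$$

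*Proof.* (a) We have $\omega\ge s$ and $\omega>0$. Therefore

$$\Phi(z)-\Phi(x)=|z-x|_Q^2-g(z)\ge2\kappa\omega^2-\kappa s^2\ge\kappa\omega^2,$$

which gives both claims.

(b) By convexity, the condition on $b$ in (9) need only be checked at the vertices of $P$. Vertices with $g=0$ satisfy it because $\omega\le s$. Each of the other vertices imposes a finite lower bound on $b$. Thus $\beta$ is finite. If $s>0$ then $t\ge\kappa s^2>0$, and if $s=0$ then $t=\beta^{-2}>0$.

For every $b$, identity (7) can be written as

$$\gamma-\Phi=\frac1r\sum_{j=1}^r\big(s+bg-\sqrt r\,u_j\big)\big(s+bg+\sqrt r\,u_j\big)+g\,(1-2bs-b^2g). \tag{10}$$

Take $b=0$ if $t=\kappa s^2$, and $b=\beta$ otherwise. In both cases all factors are nonnegative on $P[t]$, so Lemma 1 applies.

Now let $s>0$. At a point of $P$ with $0<g<t$, the last term of (10) is positive. At a point with $g=0$, the sum is positive because $\omega<s$.

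(c) By the minimality of $\beta$, some vertex $y$ has $g(y)>0$ and $\sqrt r\,\|u(y)\|_\infty=s+\beta g(y)$. From (9), $R^2\ge(1/\beta-s)^2$, so $1/\beta\le R+s\le2R$. Hence

$$3\sqrt r\,|y-x|_Q\ge3s+\frac{3g(y)}{2R}>2s+\frac{g(y)}R\ge s+\frac{s^2+g(y)}R.\qquad∎$$

*Remark 1.* The two terms defining $t$ have different roles. The first keeps successive cuts apart. The second extends the cut until a witness (W) exists, however small $s$ is. This second term is what removes the tolerance from the analysis.

## 4 Algorithm

### 4.1 Algorithm for the global and reference value problems

From any $z\in P$, Konno's mountain climbing [7] reaches a KKT vertex of value at least $\Phi(z)$. It moves to a vertex maximizing the linearization of $\Phi$, and repeats until the current vertex is a KKT point. The process is finite by (4).

> **Algorithm 1.** *Input:* problem (1) and $\gamma_0\in\mathbb R\cup\{-\infty\}$.
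>
> Set $P\leftarrow\mathcal F$ and $\gamma\leftarrow\gamma_0$. While $P\ne\emptyset$, perform the following iteration.
>
> 1. Find a KKT vertex $x$ of $P$.
> 2. Set $\gamma\leftarrow\max\{\gamma,\Phi(x)\}$ and solve (8).
> 3. If $x$ is rejected, replace it by a KKT vertex of $P$ of value at least $\Phi(z)$, and return to Step 2.
> 4. Compute $t$ from (9) and set $P\leftarrow\{y\in P:g(y)\ge t\}$.
> 5. Optionally, add finitely many other cuts that are valid at level $\gamma$.
>
> *Output:* $\gamma$ and the best vertex encountered.

Each iteration is finite, because a rejection leads to a strictly better vertex of the same polytope.

In Step 5 one may add the cut that [12] generates at $x$. The iteration then removes everything that cut removes.

### 4.2 Critical scales

Fix a $\gamma_0$-enclosure $G$ of size $N=N(\gamma_0)$, and let $H=\operatorname{conv}G+\mathcal L\supseteq\mathcal F$. A convex function that is invariant under translation by $\mathcal L$ attains its maximum over $H$ on $G$. For each $p\in H$ we can thus fix $v(p)\in G$ maximizing $y\mapsto\nabla\Phi(p)^\top y$ over $H$. By (4),

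$$|v(p)-p|_Q^2\le\Phi(v(p))-\Phi(p). \tag{11}$$

Order $G$ by the farthest-point rule of Gonzalez [3]. Choose $v_1$ arbitrarily, and choose $v_j$ among the remaining points to maximize

$$\delta_j=\min_{i<j}|v_j-v_i|_Q.$$

Put $\delta_1=\infty$ and $\delta_{N+1}=0$. The sequence $(\delta_j)$ is nonincreasing, and every point of $G$ is within distance $\delta_{n+1}$ of $\{v_1,\dots,v_n\}$.

We say that a number $\rho>0$ is *critical* for $v\in G$ if one of the following holds.

- **(C1)** Some $p\in H$ has $v(p)=v$, $\ |p-v|_Q\ge\xi\rho$ and $\Phi(v)-\Phi(p)\le\rho^2$.
- **(C2)** $v=v_j$ and $\xi\rho/2\le\delta_j\le4\rho$.

This definition refers neither to the current level $\gamma$ nor to the current polytope $P$.

**Lemma 5.** *For each $v\in G$, the squares of its critical numbers are covered by at most $800r^3$ intervals of the form $[b^2,(1+\kappa/2)b^2]$ with $b>0$.*

*Proof.* Let $\mu=2r/\xi^2=1458r^5$. Suppose that $\rho$ and $\rho'$ satisfy (C1) with points $p$ and $p'$, and that $\rho\ge\mu\rho'$. Since $v(p)=v$ and $p'\in H$,

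$$0\le\nabla\Phi(p)^\top(v-p')=\nabla\Phi(v)^\top(v-p')-2\langle p-v,p'-v\rangle_Q.$$

By (4) and (11),

$$\nabla\Phi(v)^\top(v-p')=\Phi(v)-\Phi(p')+|p'-v|_Q^2\le2\rho'^2.$$

Hence $\langle p-v,p'-v\rangle_Q\le\rho'^2$. The unit vectors along $U(p-v)$ and $U(p'-v)$ therefore have inner product at most $\rho'/(\xi^2\rho)\le\kappa$.

At most $4r$ unit vectors in $\mathbb R^r$ can have pairwise inner products at most $\kappa$. This is a case of the polynomial bound for spherical codes [2], and we include its proof. Let $A$ be the Gram matrix of $n$ such vectors. It is positive semidefinite, with trace $n$ and rank at most $r$. The off-diagonal terms of the first sum below are nonpositive, so

$$2n\ge\sum_{i,j}(A_{ij}+1)(A_{ij}-\kappa)\ge\sum_{i,j}A_{ij}^2-\kappa n^2\ge\frac{n^2}{r}-\frac{n^2}{2r}.$$

Thus $n\le4r$.

Consider families of numbers satisfying (C1) in which any two members differ by a factor of at least $\mu$. Each such family has at most $4r$ members. A maximal one shows that all numbers satisfying (C1) lie in at most $4r$ intervals $[a/\mu,a\mu]$. The numbers satisfying (C2) lie in one further interval of this form.

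Finally, $\ln\mu^4\le32r$ and $\ln(1+\kappa/2)\ge1/(5r)$. After squaring, each of these $4r+1\le5r$ intervals is therefore covered by $160r^2$ intervals of the required form. ∎

The next lemma attaches a critical number to each cut.

**Lemma 6.** *Let $\gamma\ge\gamma_0$, and let $P\subseteq\mathcal F$ be a polytope containing every point of $\mathcal F$ with $\Phi>\gamma$. Let $x$, $s$ and $g$ be as in Section 3.3. Let $0<t<\infty$ satisfy $t\ge\kappa s^2$, and put $R=\sqrt{s^2+t}$. Suppose that $\Phi\le\gamma$ on $P[t]$ and that some $y\in P$ satisfies (W). Then there are $v\in G$ and a number $\rho$ critical for $v$ such that*

$$(1+\kappa)s^2\le\rho^2\le s^2+t,\qquad|x-v|_Q\le2\rho. \tag{12}$$

*Proof.* Note that $R^2\le(2r+1)t\le3rt$.

*Step 1: points of $G$ above the level.* Let $v\in G$ have $\Phi(v)>\gamma$. Then $v\in\mathcal F$ by the definition of an enclosure. Hence $v\in P$ and $g(v)>t$. The point $x+(t/g(v))(v-x)$ lies in $P[t]$, so by (7) its distance from $x$ is at most $R$. We have shown that

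$$g(v)>t,\qquad|v-x|_Q\le R\,g(v)/t. \tag{13}$$

Now let $p\in H$ satisfy $|p-x|_Q\le3\xi R$. For each such $v$,

$$\nabla\Phi(p)^\top(v-x)=-g(v)+2\langle p-x,v-x\rangle_Q\le-g(v)(1-18r\xi)<0.$$

As $x\in H$, it follows that $v\ne v(p)$. Thus $\Phi(v(p))\le\gamma$, and (11) gives

$$|v(p)-p|_Q^2\le\Phi(v(p))-\Phi(p)\le\gamma-\Phi(p). \tag{14}$$

*Step 2: choice of the scale.* The left side of (W) minus its right side is a convex function of $y$, invariant under $\mathcal L$. So (W) also holds at some $a\in G$.

We have $s^2+g(a)\ge0$. This follows from (7) if $\Phi(a)\le\gamma$, and from (13) otherwise. With $D=|a-x|_Q$, inequality (W) therefore yields

$$D>\frac s{3\sqrt r},\qquad g(a)<3\sqrt r\,RD. \tag{15}$$

Put $p_0=x$ and $w_0=v(x)$. We define $\rho$, $p_1$ and $w_1$ in two cases.

If $D\le R$, let $\rho=\max\{D,\sqrt{1+\kappa}\,s\}$ and $p_1=w_1=a$. By (15), $0<\rho\le4\sqrt r\,D$. Hence $3\xi\rho\le|p_1-x|_Q\le\rho$.

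If $D>R$, let

$$\rho=R,\qquad p_1=x+\frac{3\xi R}D(a-x)\in H,\qquad w_1=v(p_1).$$

Then $|p_1-x|_Q=3\xi\rho$. By (15), $g(p_1)\le9\sqrt r\,\xi R^2\le R^2/(3r)\le t$. So (7) gives $\gamma-\Phi(p_1)\le\rho^2$.

In both cases $\rho$ lies in the range required by (12), and $\gamma-\Phi(p_0)=s^2\le\rho^2$. Using (14), we obtain

$$|p_0-p_1|_Q\ge3\xi\rho,\qquad|w_i-x|_Q\le(1+3\xi)\rho\quad(i=0,1). \tag{16}$$

*Step 3: the scale is critical.* Suppose first that $|p_i-w_i|_Q\ge\xi\rho$ for some $i$. This excludes the choice $p_i=w_i=a$, so $w_i=v(p_i)$. By (14), $\Phi(w_i)-\Phi(p_i)\le\rho^2$. Thus (C1) and (12) hold with $v=w_i$.

Otherwise (16) gives $|w_0-w_1|_Q>\xi\rho$. Let $n$ be the largest index with $\delta_n\ge\xi\rho/2$. Each of $w_0,w_1$ is at distance less than $\xi\rho/2$ from a point of $\{v_1,\dots,v_n\}$. These two points must be distinct. Call them $v_i$ and $v_j$, with $i<j\le n$.

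By (16), both are within $(1+7\xi/2)\rho\le2\rho$ of $x$. Therefore

$$\xi\rho/2\le\delta_n\le\delta_j\le|v_j-v_i|_Q\le4\rho.$$

Thus (C2) and (12) hold with $v=v_j$. ∎

### 4.3 Convergence of the algorithm

**Theorem 2.** *For every choice of KKT vertices and optional cuts, Algorithm 1 stops after at most*

$$\Gamma_r\,N(\gamma_0)+1$$

*iterations and returns $\gamma=\max\{\gamma_0,\Phi^*(\mathcal F)\}$. In particular:*

*(a) With $\gamma_0=-\infty$, it returns an exact global maximizer after at most $\Gamma_rV+1$ iterations, where $V$ is the number of vertices of $\mathcal F$.*

*(b) With $\gamma_0=\nu_R$, suppose that the optional cuts keep all points with $\Phi\ge\nu_R$. Then $\Phi^*(\mathcal F)\ge\nu_R$ if and only if the algorithm encounters a vertex of value at least $\nu_R$.*

*Proof.* The level never decreases, and all cuts are valid. Hence $P$ always contains every point of $\mathcal F$ with $\Phi>\gamma$.

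An iteration with $\beta=0$ is the last one. Consider any other iteration $i$, and denote its data in Step 4 by $x_i,\gamma_i,s_i,g_i,t_i$. By Proposition 1(b) and (c), Lemma 6 applies. It provides a point $v\in G$ and a number $\rho_i$ critical for $v$. Label the iteration by $v$ and by an interval from Lemma 5 that contains $\rho_i^2$. There are at most $800r^3N$ labels.

Let iterations $i<j$ share the label $\big(v,[b^2,(1+\kappa/2)b^2]\big)$. The point $x_j$ satisfies the $i$th gradient cut. By (7) and (12),

$$\gamma_i-\Phi(x_j)+|x_j-x_i|_Q^2=s_i^2+g_i(x_j)\ge s_i^2+t_i\ge b^2.$$

On the other hand, $\gamma_i\le\gamma_j$, so

$$\gamma_i-\Phi(x_j)\le s_j^2\le\frac{\rho_j^2}{1+\kappa}\le\frac{1+\kappa/2}{1+\kappa}\,b^2.$$

Subtracting gives $|x_j-x_i|_Q^2\ge b^2/(4r+2)\ge b^2/(6r)$.

By (12), all points $Ux_i$ with this label lie in the ball of radius $\sqrt5\,b$ around $Uv$ in $\mathbb R^r$. The open balls of radius $b/(2\sqrt{6r})$ around them are disjoint. Comparing volumes, their number is at most

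$$(1+2\sqrt{30r})^r\le(12\sqrt r)^r.$$

This proves the bound on the number of iterations.

At termination $P=\emptyset$, so $\Phi^*(\mathcal F)\le\gamma$. Moreover, $\gamma$ is either $\gamma_0$ or the value of an encountered feasible point. This proves the formula for the output, and hence (a).

For (b), suppose that no vertex of value at least $\nu_R$ is encountered. Then $\gamma=\nu_R$ and $s>0$ throughout. By Proposition 1(b), no point with $\Phi\ge\nu_R$ is ever removed, so $\mathcal F$ contains none. The converse is immediate. ∎

When the task is to certify an upper bound, the same lemmas also control the rejections.

**Proposition 2.** *If $\gamma_0\ge\Phi^*(\mathcal F)$, each iteration rejects at most $800r^3N(\gamma_0)$ vertices.*

*Proof.* Here $\gamma=\gamma_0$ throughout. At a rejected vertex, $\Phi(x)<\Phi(z)\le\gamma$, so $s>0$. Take $t=\kappa s^2$ and $R=\sqrt{1+\kappa}\,s$. The point $z$ satisfies (W), because

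$$3\sqrt r\,|z-x|_Q\ge3s>s+R\ge s+\frac{s^2+g(z)}R.$$

By Lemma 6, $(1+\kappa)s^2$ is the square of a critical number. Each rejection multiplies $s^2$ by at most $1-\kappa<(1+\kappa/2)^{-1}$. So each interval from Lemma 5 accounts for at most one rejection. ∎

## 5 Lower Bounds on the Number of Cuts

### 5.1 Optimality among DNN-based methods

Consider any method that proves $\Phi^*(\mathcal F)\le\gamma$ by splitting $\mathcal F$ with hyperplanes and discarding pieces whose DNN bound is at most $\gamma$. Whether the hyperplanes come from cutting or from branching, the discarded pieces form a cover of the following kind.

**Theorem 3.** *Let polytopes $C_1,\dots,C_M\subset\mathbb R^k$ cover $\mathcal F$ and satisfy $\bar\Phi(C_i)\le\gamma$. Then*

$$M\ge N(\gamma)/B_k.$$

*Consequently, Algorithm 1 with $\gamma_0=\gamma$ stops after at most $\Gamma_rB_kM+1$ iterations.*

*Proof.* Apply Lemma 3 to each $C_i$. The vertices of the resulting polytopes form a $\gamma$-enclosure with at most $B_kM$ points. The second claim follows from Theorem 2. ∎

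*Remark 2.* Let $\gamma\ge\Phi^*(\mathcal F)$. Run with $\gamma_0=\gamma$ and without optional cuts, Algorithm 1 itself produces such a cover. The smallest cover therefore has $\Theta_k(N(\gamma))$ members on every instance. By Proposition 1(b), this order is attained with RLT certificates alone.

*Remark 3.* Suppose that $Q\succ0$ and that all $V$ vertices of $\mathcal F$ have the same value $\gamma$. Each is an extreme point of $\{\Phi\le\gamma\}$, so it belongs to every $\gamma$-enclosure. Hence $N(\gamma)=V$, and the linear dependence on $V$ in Theorem 2(a) cannot be improved for $k\ge2$.

### 5.2 Comparison between Konno's cut and the gradient cut

Let $\Phi(y)=\|y\|^2$ on $\mathbb R^2$ and $\nu_R=3/2$. Let $\mathcal F_n$ be a regular $n$-gon inscribed in the unit circle. A translation puts this instance in the form (1).

Fix $\eta\in(0,1]$. Call an iteration *classical* if it selects a KKT vertex, passes to the coordinates of Section 3.1, and adds cuts removing at most $\Delta(\tau)\cup\Delta(\theta)$, where one of the following holds:

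- **(K)** $\theta\ge\eta\theta'$ for some $\theta'\ge0$ with $\bar\phi^K_{\tau,\theta'}\le\nu_R$;
- **(L)** $\theta\ge0$ and $\bar\phi^L_{\tau,\theta}\le\nu_R$.

Both options of the algorithm QuadProgCD-R in [12] satisfy (K), since they use Konno's vector $\theta_K$ or $\eta\theta_K$. On this instance, that algorithm stops only when the DNN bound of the remaining polygon falls below $\nu_R$.

**Theorem 4.** *Algorithm 1 with $\gamma_0=3/2$ stops on $\mathcal F_n$ after at most $6\Gamma_2+1$ iterations, for every $n$. The least number of classical iterations that brings the DNN bound of the remaining polygon down to $3/2$ tends to infinity with $n$.*

*Proof.* A regular hexagon circumscribed about $B$ has vertices of value $4/3$. So $N(3/2)\le6$, and Theorem 2 gives the first claim.

Call a sequence of polygons $P_n\subseteq B$ *round* if the area of $B\setminus P_n$ tends to zero. By convexity, a round sequence satisfies $P_n\supseteq(1-\epsilon_n)B$ for some $\epsilon_n\to0$. We show that applying one classical iteration to each $P_n$ preserves roundness.

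Let $x_n$ be the selected vertex. Up to positive scaling, the two local coordinates are the slacks $b-c^\top y$ of two constraints of $P_n$ that are tight at $x_n$, with $\|c\|=1$. Each has $b\ge1-\epsilon_n$, and hence

$$\|c-x_n\|^2\le2-2b\le2\epsilon_n. \tag{17}$$

So the angle of the coordinate cone at $x_n$ tends to $\pi$. Triangles with this angle and bounded side lengths have area tending to zero.

The triangle $\Delta(\tau)$ lies in $\{\|y\|^2\le3/2\}$, so its area tends to zero. Thus the sequence $(P_n)_\tau$ is round, and it eventually contains $B/2$. We treat the indices of types (K) and (L) separately.

In case (K), $y^\top\tilde y\le3/2$ for all $y\in\Delta(\theta')$ and $\tilde y\in B/2$. Hence $\Delta(\theta')\subseteq3B$, and its area tends to zero. The area of $\Delta(\theta)$ is at most $\eta^{-2}$ times as large.

In case (L), suppose that the area of $C_n=(P_n)_\tau\cap\Delta(\theta)$ does not tend to zero. Along a subsequence, the convex sets $C_n\subseteq B$ then contain a common closed disc $B_0\subset\operatorname{int}B$ of positive radius, and $x_n$ converges to a unit vector $x$. Lemma 4 gives identities

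$$\tfrac32-\|y\|^2=h_{0,n}(y)+\ell_{1,n}(y)h_{1,n}(y)+\ell_{2,n}(y)h_{2,n}(y).$$

Here $\ell_{1,n},\ell_{2,n}$ are the two normalized slacks, and the $h_{i,n}$ are affine and nonnegative on $B_0$.

By (17), both slacks converge to $1-x^\top y$, which is positive on $B_0$. The functions $h_{i,n}$ are therefore uniformly bounded on $B_0$ for large $n$, and they converge along a further subsequence. In the limit,

$$\tfrac32-\|y\|^2=h_0(y)+(1-x^\top y)h(y)$$

for all $y$, with $h_0$ and $h$ affine. On the line $x^\top y=1$, the left side is strictly concave and the right side is affine. This contradiction shows that roundness is preserved.

The sequence $\mathcal F_n$ is round. If a bounded number of classical iterations sufficed along a subsequence, the remaining polygons would be round too. They would eventually contain $0.9B$. By Lemma 2, their DNN bound would be at least $2(0.9)^2=1.62>3/2$, a contradiction. ∎

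## 6 Conclusion

The comparison (2) shows that DNN certificates are never weaker than Konno's. We have shown that they are stronger by an unbounded factor, both for a single bound and for the total number of cuts. With the gradient cut, a pure cutting plane method solves every concave QP exactly after a number of cuts that depends only on the rank and on the enclosure number. For certifying an upper bound, this number is optimal on each instance up to a function of the dimension.

The constants are large and have not been optimized. The analysis counts cuts in exact arithmetic. It gives no polynomial bound on the running time, and we make no claim about numerical performance. It also does not decide whether the algorithm of [12] always terminates without the gradient cut.
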